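# A Decidable Class of Layered n-ary Horn Predicates

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Type inference for logic programs, invariant generation and sorted unification all rely on finite descriptions of infinite sets of ground terms. Such descriptions should be closed under intersection, and their emptiness should be decidable. For sets defined by Horn clauses, two features endanger this: a variable repeated in a head, and a variable shared by several atoms of a body.

Tree automata are Horn programs with flat linear heads and variables as body arguments. Repeating a variable in a flat head gives equality tests between brothers. Emptiness then stays decidable [4], and one obtains the automaton form of the semi-linear term declarations of [16]. With tests between cousins it is undecidable [14].

Synchronous automata on tuples [7] descend in the same direction in all arguments. If they may test brothers in single components, emptiness is undecidable [15]. Further classes of tuple languages are treated in [10] by unfolding clauses and defining new predicates. The shallow Horn clauses of [11] recombine subterms freely, at the price of undecidable emptiness. Level-synchronized automata [1] admit one decidable form of sharing: all atoms at the same depth consult a common word.

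Burghardt [5] admits deep non-linear heads, provided that bodies are smaller than heads in an order that commutes with unification. He decides emptiness and, under a further condition on pairs of clauses, computes conjunctions. Both results require at most one atom per body. He leaves open when this restriction can be lifted, whether the semi-linear declarations can then be properly covered, and how to find the global congruence behind his concrete order, which is defined by deletions.

This paper introduces *layered* programs. They allow deep non-linear heads, any number of body atoms, and shared variables. In return, the clauses must generate finitely many patterns, and sharing must respect the order of the k arguments (Definition 2). The results are as follows.

- Predicates over a common layered frame are closed under intersection and have decidable emptiness. For a fixed frame the problem is in k-EXPTIME, and for some frame it is k-EXPTIME-complete (Theorem 3).
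- If each step also shrinks the arguments it changes, then inclusion and equivalence are decidable as well (Theorem 3).
- Both results of [5] follow from the case k = 1. For deletions with variable-disjoint bodies, emptiness needs no bound on the number of body atoms (Theorem 7). No order or congruence has to be supplied, and automata with equality tests between brothers are properly covered.
- For flat clauses built from a fixed set of moves and componentwise equality tests, we determine exactly when emptiness is decidable (Theorem 9).

Eliminating ordered components one at a time is an idea from games with hierarchical information [12, 13, 9]; see [3] for an account. The tower of exponentials goes back to [12], a dichotomy of this kind to [8], and ordered quantifier prefixes appear in [2]. Those results concern synchronously read trees without equality tests. Here heads may equate subterms, and arguments may be consumed at different speeds.

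## 2 Overview

Fix a finite set of constructors containing a constant. Variables and constants have height 0, and $|t|$ is the number of symbols of $t$. All predicates of a program have the same arity $k$. Several terms can be packed into one argument by constructors $\langle\dots\rangle$ or "$:$". For a tuple $t=(t_1,\dots,t_k)$ put
$$t^-=(t_2,\dots,t_k),\qquad own(t)=vars(t_1)\setminus vars(t^-).$$
As in [5], $lci(t,t')$ is the most general common instance of variable-disjoint copies of $t$ and $t'$, if there is one.

A *rule* is a pair $t\to s$ of $k$-tuples with $vars(s_i,\dots,s_k)\subseteq vars(t_i,\dots,t_k)$ for all $i$. It is *idle* if $s=t$. A *frame* $\Sigma$ is a finite set of rules, taken up to renaming. A *program over* $\Sigma$ is a finite set of clauses
$$p(t)\leftarrow q_1(s^1)\wedge\dots\wedge q_n(s^n)\qquad(n\ge0).\tag{1}$$
Here $t$ is a left side of $\Sigma$ or a tuple of distinct variables, and for each $j$ either $s^j=t$ or $t\to s^j$ is in $\Sigma$. Predicates are interpreted in the least Herbrand model.

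The *successors* of a tuple $u$ are
$$succ(u)=\{\beta s\mid (t\to s)\in\Sigma,\ \beta t=u,\ \beta s\ne u\}.$$
The set $E(\Sigma)$ of *patterns* is the least set of tuples, up to renaming, that contains the left sides and the tuple of distinct variables and is closed under $lci$ and $succ$.

**Definition 2.** Every frame of arity 0 is *layered*. A frame $\Sigma$ of arity $k\ge1$ is *layered* if

1. $E(\Sigma)$ is finite;
2. for $u\in E(\Sigma)$ and $s\in succ(u)$, no variable of $own(s)$ occurs in $u^-$ or in another element of $succ(u)$;
3. the *derived frame* $\Sigma'=\{u^-\to s^-\mid u\in E(\Sigma),\ s\in succ(u)\cup\{u\}\}$ is layered.

A frame is *shrinking* if for each rule $t\to s$ and each $i$, either $s_i=t_i$ or $|\gamma s_i|<|\gamma t_i|$ for all ground substitutions $\gamma$.

By 2.2, two successors that share an own variable must agree in all arguments. For $k=1$ the condition says that any two successors of a pattern are equal or variable-disjoint. If $\Sigma$ is shrinking, so is $\Sigma'$. Layeredness can be confirmed by computing the pattern sets in turn, although this computation does not stop if one of them is infinite.

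**Theorem 3.** Let $k\ge1$.

(a) The predicates definable over a layered frame $\Sigma$ of arity $k$ are closed under intersection and union. Their emptiness is decidable, given $\Sigma$ and the program. For fixed $\Sigma$ the problem is in $k$-EXPTIME.

(b) If $\Sigma$ is also shrinking, then all sentences $\mathsf Q_ky_k\dots\mathsf Q_1y_1\,\varphi$ are decidable, where $\mathsf Q_i\in\{\exists,\forall\}$ and $\varphi$ is a Boolean combination of atoms $p(y_1,\dots,y_k)$. In particular, inclusion and equivalence are decidable.

(c) For some shrinking layered frame of arity $k$, emptiness is $k$-EXPTIME-hard.

Parts (b) and (c) are proved in Sections 4 and 6. Part (a) rests on an algorithm that forms conjunctions and removes the first argument in one pass. Indexing predicates by patterns is taken from [5], and defining predicates for conjunctions follows [5, 10].

**Algorithm 4 (Elimination: elim).** Let $P$ be a program over a layered frame $\Sigma$. Introduce a $(k-1)$-ary predicate $Q^b$ for each non-empty set $Q$ of predicates and each $b\in E(\Sigma)$. Consider every sequence $C_1,\dots,C_r$ of clauses, renamed apart from each other and from $b$, such that

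1. the head predicates are distinct and include $Q$;
2. $b$ and all head tuples have a most general unifier $\beta$, with result $u=\beta b$;
3. for each body atom $q(u)$ of $\beta C_l$, the predicate $q$ heads one of $C_1,\dots,C_{l-1}$.

For each body tuple $s\ne u$ of $\beta C_1,\dots,\beta C_r$, let $Q_s$ be the set of predicates applied to $s$ in these bodies. Output
$$Q^b(u^-)\leftarrow\bigwedge_s Q_s^{\,s}(s^-).$$

Since $u\in E(\Sigma)$ and $s\in succ(u)$, the output is a program over $\Sigma'$.

**Lemma 5.** For ground $z$, the atom $Q^b(z)$ holds iff some ground instance $(y,z)$ of $b$ satisfies all predicates in $Q$.

*Proof.* "Only if" is by induction on the derivation. Let its last step be the instance of an output clause under $\gamma$, so $z=\gamma u^-$. For each $s$, induction gives a ground instance $\gamma_s s$ that satisfies $Q_s$ and has $\gamma_s s^-=\gamma s^-$. Thus $\gamma_s$ agrees with $\gamma$ on $vars(s^-)$.

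By 2.2, the sets $own(s)$ are disjoint from each other and from $vars(u^-)$. Hence $\gamma$ and all $\gamma_s$ have a common ground extension $\delta$ to $vars(u)$. By condition 3 and induction on $l$, all body atoms of $\delta\beta C_l$ hold, and so does its head. Therefore $\delta u$ is the required instance of $b$.

For "if", let $g=(y,z)$, and let all $q(g)$ with $q\in Q$ have derivations of height at most $H$. We use induction on $H$. List *all* predicates $q$ for which $q(g)$ has such a derivation, in order of least derivation height. For each, take the last clause of a derivation of least height.

Conditions 1 and 2 hold for this sequence, and $g=\delta u$ for some $\delta$. All variables of a clause occur in its head, so $\delta\beta C_l$ is the instance that was used. If $q(u)$ is a body atom of $\beta C_l$, then $q(g)$ has smaller height than the head, so $q$ was listed earlier. This gives condition 3.

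For every other body tuple $s$, the atoms $q(\delta s)$ with $q\in Q_s$ have height less than $H$. Induction gives $Q_s^{\,s}(\delta s^-)$, and the output clause yields $Q^b(z)$. ∎

*Proof of Theorem 3(a).* Let $x$ be the tuple of distinct variables. The clauses $r(x)\leftarrow p(x)\wedge q(x)$ and $r(x)\leftarrow p(x)$ are over $\Sigma$, which gives the closure properties.

By Lemma 5, $p$ is non-empty iff $\{p\}^x$ is. After $k$ runs of *elim*, a propositional Horn program remains. An output clause depends only on $Q$, $b$ and the set $\{C_1,\dots,C_r\}$, and an order satisfying condition 3 can be found greedily. For fixed $\Sigma$, one run therefore takes time $2^{O(|P|)}$. ∎

**Example 6.** Consider the clauses

1. $p(f(x,y),\mathsf s\,n)\leftarrow p(x,n)\wedge p(y,n)$
2. $p(g(x,y),n)\leftarrow p(x,n)\wedge p(y,n)$
3. $p(0,0)$
4. $q(f(x,x),\mathsf s\,n)\leftarrow q(x,n)$
5. $q(g(x,y),n)\leftarrow q(y,n)$
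6. $q(0,\mathsf s\,n)$

Here $p(t,n)$ says that every branch of $t$ carries exactly $n$ symbols $f$, the balance condition of red-black trees. Every pattern has its first component among $x,0,f(x,y),f(x,x),g(x,y)$ and its second among $n,0,\mathsf s\,n$. The successors of a pattern have variables as first components and agree in the second. The only non-idle derived rule is $\mathsf s\,n\to n$. So the frame is layered.

For $r=\{p,q\}^{(x,n)}$, Algorithm 4 produces

7. $r(\mathsf s\,n)\leftarrow r(n)$, from 1 and 4;
8. $r(n)\leftarrow\{p\}^{(x,n)}(n)\wedge r(n)$, from 2 and 5.

Both bodies contain $r$, so $p$ and $q$ are disjoint.

## 3 Term orders and deletions as frames

Let $k=1$. Write the clauses of $P$, renamed apart, as $p_i(t_i)\leftarrow p_{i1}(t_{i1})\wedge\dots\wedge p_{in_i}(t_{in_i})$. The *frame of* $P$ consists of the rules $t_i\to t_i$ and $t_i\to t_{ij}$. Assume a partial order $\preceq$ and a set $A$ of terms, both invariant under renaming, with the following properties.

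- (H1) Every term has finitely many predecessors.
- (H2) If $t'\preceq lci(u_1,u_2)$, then $t'=lci(u_1',u_2')$ for some $u_1'\preceq u_1$ and $u_2'\preceq u_2$.
- (H3) $A$ contains the variables and the heads and is closed under $lci$. If $\beta t_i\in A$, then $\beta t_{ij}\in A$ and $\beta t_{ij}\preceq\beta t_i$.

These are conditions 2.2–2.5 of [5], with $A$ the set of terms on which stability under substitution is required (2.5′ there). They force $vars(t_{ij})\subseteq vars(t_i)$, since renaming an extra variable would contradict (H1).

The concrete order of [5] uses *paths* $f_1.i_1\dots f_n.i_n$. The *deletion* $v\leftarrow v.v'$ applies to a term having the path $v.v'$, and replaces the subterm at $v$ by the one at $v.v'$. It turns $v.v'.w$ into $v.w$, destroys the other paths with prefix $v$, and keeps the rest. A path *survives* a sequence of deletions if no step destroys its current image.

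Call $P$ a *deletion program* if there is an equivalence on paths, the global congruence of [5], such that

- in every term of $A$, paths to the same variable are equivalent;
- each $t_{ij}$ arises from $t_i$ by a sequence $S_{ij}$ of deletions under which equivalent paths survive together or not at all.

**Theorem 7.** Let $P$ satisfy (H1)–(H3).

(a) If all $n_i\le1$, emptiness reduces to emptiness over a layered frame of arity 1.

(b) The same holds for arbitrary $n_i$ if $P$ is a deletion program and the terms in each body are pairwise variable-disjoint.

(c) Let the $n_i$ be arbitrary. Suppose that $\beta t_{ij}$ and $\beta t_{i'j'}$ are equal or variable-disjoint whenever $\beta t_i=\beta t_{i'}\in A$. Then the frame of $P$ is itself layered. If $P$ is a deletion program, this frame is also shrinking.

Part (a) recovers the emptiness result of [5]; a query for instances of $t\in A$ is a clause $goal(t)\leftarrow p(t)$. The conjunction algorithm of [5] builds product clauses with a single body term. It thus works with $n_i\le1$ and $\beta t_{i1}=\beta t_{i'1}$, a special case of (c).

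*Proof.* Let $\Sigma$ be the frame of $P$. Finiteness of $E(\Sigma)$ follows by the termination argument of [5]. Take the heads, one variable and all their predecessors, and let $L$ be the closure of this set under $lci$. By (H1), $L$ is finite up to renaming. By repeated use of (H2), it is closed under predecessors. With (H3), $E(\Sigma)\subseteq A\cap L$. This proves (c), since a proper deletion makes every instance smaller.

For (a) and (b), we first show that $\beta t_{i1},\dots,\beta t_{in_i}$ are variable-disjoint whenever $\beta t_i\in A$. In case (a) there is nothing to prove. In case (b), let $v$ be a path to a variable of $t_i$. All deletions take place inside $t_i$, so an extension $v.w$ survives $S_{ij}$ iff $v$ does.

Suppose a variable occurs in both $\beta t_{ij}$ and $\beta t_{ij'}$, where $j\neq j'$. Then it occurs in $\beta t_i$ at paths $v.w$ and $v'.w'$, where $v$ and $v'$ lead to variables of $t_i$ and survive $S_{ij}$ and $S_{ij'}$ respectively. The paths $v.w$ and $v'.w'$ are equivalent. So $v'.w'$ survives $S_{ij}$, and hence so does $v'$. The variable at $v'$ then occurs in both $t_{ij}$ and $t_{ij'}$, a contradiction.

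Now record derivations in the argument, using new constructors $c_i$ and new variables $z_j$:
$$p_i(c_i(z_1,\dots,z_{n_i}):t_i)\leftarrow\bigwedge_j p_{ij}(z_j:t_{ij}).$$
Derivations of the two programs correspond, so emptiness is unchanged. Every pattern of the new frame is a variable, or $z:b$, or $c_i(\vec z):b$, with $b\in E(\Sigma)$. Only the last kind has successors. They all come from clause $i$ and are variable-disjoint. So the new frame is layered. ∎

The algorithms use neither $\preceq$ nor the congruence, so the congruence need not be constructed.

Finitely many patterns and variable-disjoint bodies alone would not suffice. Given an instance $(v_l,w_l)_l$ of Post's correspondence problem, read letters and indices as unary constructors. Take $p(\langle v_l\,x,\,l\,y\rangle)\leftarrow p(\langle x,y\rangle)$ and $p(\langle v_l\,0,\,l\,0\rangle)$, and likewise $q$ with $w_l$. Add $r(x:y)\leftarrow p(x)\wedge q(y)$ and $goal(x:x)\leftarrow r(x:x)$. All patterns except $x:x$ are linear and of bounded height. Yet $goal$ is non-empty iff the instance is solvable.

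Three other formalisms from the introduction also have shrinking layered frames.

- **Equality tests between brothers.** The rules are $f(x_1,\dots,x_n)\to x_j$, where the $x_i$ need not be distinct. Patterns have height at most 1, and successors are variables.
- **Synchronous automata.** The rules are $\langle f_1(\vec x_1),\dots,f_m(\vec x_m)\rangle\to\langle x_{1j},\dots,x_{mj}\rangle$, with linear left sides and a padding constant for missing entries. Patterns are linear of height at most 2, and distinct successors are variable-disjoint.
- **Level-synchronized automata.** The rules are $(f(x_1,x_2),c(w))\to(x_j,w)$, where the second argument lists the choices made on each level. Layeredness follows as in Example 6.

The second frame defines $\{\langle\mathsf s^m0,\mathsf s^n0\rangle\mid m\le n\}$. Equality tests between brothers cannot do so: pump the left component of $\langle\mathsf s^m0,\mathsf s^{m+1}0\rangle$ for large $m$. Layered programs therefore extend these automata properly, already for $k=1$.

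## 4 Negation by counting witnesses

Let $\Sigma$ be layered and shrinking. Negating a non-linear head produces disequalities. We handle them by counting witnesses up to a threshold, as is done for brothers in [4].

Let $h$ bound the heights of all components of patterns of $\Sigma,\Sigma',\Sigma'',\dots$. A ground term is *low* if its height is at most $h$, and *high* otherwise. For a ground tuple $g$, let $pat(g)$ be the $lci$ of all patterns of which $g$ is an instance, and write $g=\delta\,pat(g)$.

The *profile* of $g$ consists of $pat(g)$ and, for each of its variables $x$, either the low term $\delta x$ or the mark "high". There are finitely many profiles. The *children* of $g$ are the tuples $\delta s$, indexed by $s\in succ(pat(g))$. They are smaller than $g$.

> (∗) For each pattern $c$, the profile of $g$ determines whether $g=\gamma c$ for some $\gamma$. If so, it also determines which $\gamma x$ are low, and their values.

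Indeed, $g$ is an instance of $c$ iff $pat(g)=\mu c$ for some $\mu$. Then $\gamma x=\delta\mu x$. This term is high if $\mu x$ contains a variable marked high, and is known otherwise.

A *colouring* is a map $\tau$ from ground tuples to a finite set, given by a table that computes $\tau(g)$ from the profile of $g$ and the colours of its children. We always include the profile in the colour. A union of colour classes is *recognizable over* $\Sigma$. By taking products, recognizable sets are effectively closed under Boolean operations.

The predicates of a program over $\Sigma$ are recognizable. A head matches $g$ iff it matches $pat(g)$, and the body atoms then refer to $g$ or its children. So the set of predicates true at $g$ is obtained from the sets at the children by propositional Horn closure.

**Lemma 8.** If $R$ is recognizable over $\Sigma$, then $\{z\mid\exists y\ (y,z)\in R\}$ is effectively recognizable over $\Sigma'$.

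*Proof.* Let $\tau$ be a colouring for $R$, and let $N$ exceed the number of rules of $\Sigma$. For each colour $\alpha$ put
$$n_\alpha(z)=\min\bigl(N,\ \#\{y\mid\tau(y,z)=\alpha\}\bigr).$$
It suffices to compute the vector $n(z)$ from the profile of $z$ and the vectors at the children of $z$, both taken over $\Sigma'$.

*Step 1: decomposition.* Fix $\alpha$, and let $u$ be the pattern in its profile. Unless $pat(z)=\lambda u^-$ for some $\lambda$, we have $n_\alpha(z)=0$. So assume this, and write $z=\gamma u^-$. Let $D$ be the set of variables of $u$ that occur neither in $u^-$ nor in a successor of $u$.

By 2.2, choosing a ground instance $\delta u$ with $\delta u^-=z$ amounts to choosing, independently,

- for each $s\in succ(u)$, a ground instance $g_s$ of $s$ with $g_s^-=\gamma s^-$;
- a ground valuation of $D$.

Call $s$ and $s'$ *linked* if $\lambda s^-=\lambda s'^-$. The *description* of the family $(g_s)$ lists the colours of the $g_s$ and says which linked pairs have $g_s=g_{s'}$.

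*Step 2: valuations of $D$.* Fix $(g_s)$. We claim that the number of valuations of $D$ that give $\delta u$ the profile of $\alpha$ is $0$, $1$ or $\infty$. We also claim that it is computable from the description and the profile of $z$.

By (∗), these data show whether the variables outside $D$ have the required low values and marks. If not, the number is 0. Otherwise the valuation must have the required values and marks on $D$, and $\delta u$ must avoid every pattern $c=\sigma u$ that is a proper instance of $u$.

Fix such a $c$. Since $\Sigma$ is shrinking, $\sigma s\in succ(c)$ for all $s\in succ(u)$. There is a $\rho$ with $\delta x=\rho\sigma x$ for all $x\in vars(u)\setminus D$ iff

1. $z$ is an instance of $c^-$;
2. each $g_s$ is an instance of $\sigma s$;
3. $g_s=g_{s'}$ whenever $\sigma s=\sigma s'$.

Necessity is clear. Conversely, the matcher for $\sigma s$ agrees with the matcher for $c^-$ on $vars(\sigma s^-)$. By 2.2 for $c$, its remaining variables occur neither in $c^-$ nor in any other successor of $c$. Together with condition 3, this lets us combine the matchers into $\rho$.

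If condition 1 holds, then $pat(z)$ is an instance of $c^-$, so the pairs in condition 3 are linked. Our data therefore decide all three conditions. By (∗), they also give the low values of $\rho$ and tell which values are high.

Each $c$ that meets the three conditions leaves one *exclusion*. The valuation must not be an instance of $(\sigma x)_{x\in D}$ in which the *parameters*, meaning the variables that also occur in $c^-$ or some $\sigma s$, take their values under $\rho$. Let $X$ be the set of valuations that have the required values and marks and avoid all exclusions whose parameters are all low. This set depends only on our data.

If $X$ is empty, the number is 0. If $X$ is non-empty and no variable of $D$ is marked high, the number is 1, because low terms cannot contain a high parameter.

In the remaining case take $\zeta\in X$. We use a standard device from disunification. Replace all subterms at depth $h+1$ in $\zeta$ by new terms whose heights exceed $h$ and the heights of all parameter values, and differ pairwise by more than $h+1$. This preserves the low values, the marks and all symbols down to depth $h$.

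A subterm at depth at most $h$ is now either unchanged and low, or it contains a new term. In the second case, its height distinguishes it from every parameter value and from every subterm at a disjoint position of depth at most $h$. Suppose the new valuation matched an exclusion. Then all parameters and repeated variables of that exclusion would sit at unchanged low subterms. Its parameters would all be low and $\zeta$ would match it too, contradicting $\zeta\in X$.

There are infinitely many such replacements, so the number is $\infty$. The same argument decides whether $X$ is empty: try one such replacement for each of the finitely many possible parts of depth at most $h$. This proves the claim.

*Step 3: counting.* Consider the descriptions that are consistent: the colour of $g_s$ says that it is an instance of $s$, and the stated equalities form an equivalence that respects colours. Keep those for which the table yields $\alpha$ from the profile of $\alpha$. The number of $y$ with $\tau(y,z)=\alpha$ is the sum, over these descriptions, of the number from Step 2 times the number of families with that description. Here $0\cdot\infty=0$.

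The number of families is a product with one factor $m(m-1)\cdots(m-r+1)$ for each class of linked successors $s$ and each colour $\alpha'$. In this factor, $m$ counts the $y$ with $\tau(y,\gamma s^-)=\alpha'$, and $r<N$ is the number of distinct tuples of that colour which the description demands in the class. If $m\ge N$ and $r\ge1$, the factor is at least $N$. Hence the whole sum, truncated at $N$, depends only on the numbers $n_{\alpha'}(\gamma s^-)$.

If $s^-\ne u^-$, then $\gamma s^-$ is a child of $z$, because $\Sigma'$ is shrinking. The successors with $s^-=u^-$ form a linked class of their own and refer to $n(z)$ itself. We thus obtain an equation $n(z)=F(n(z))$, where $F$ is computable from the profile of $z$ and the vectors at its children.

Define the rank of $(y,z)$ as one more than the largest rank of a child of the form $(y',z)$, and as 1 if there is no such child. Let $n^{(j)}$ be defined like $n(z)$, counting only tuples of rank at most $j$. The same count gives $n^{(0)}=0$ and $n^{(j+1)}=F(n^{(j)})$. This sequence is non-decreasing in a finite set and has limit $n(z)$. Iterating $F$ until it stabilizes therefore computes $n(z)$. ∎

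*Proof of Theorem 3(b).* The formula $\varphi$ defines a recognizable set. Remove the quantifiers from the inside by Lemma 8 and complementation. In arity 0, the table gives the colour of the empty tuple. ∎

## 5 Moves and tests in flat clauses

We now show that, for flat clauses, an order on the arguments is necessary for decidability. Fix $k,r\ge1$. The signature consists of $r$-ary constructors and constants and is part of the input.

A *move* is a vector $m\in\{0,\dots,r\}^k$. A *test* is a tuple $\theta=(\theta_1,\dots,\theta_k)$ of equivalences on $\{0,\dots,r\}$, each having $\{0\}$ as a class. A $\theta$*-head* is a tuple
$$t=(f_1(x_{11},\dots,x_{1r}),\dots,f_k(x_{k1},\dots,x_{kr}))$$
in which $x_{id}$ and $x_{je}$ are the same variable iff $i=j$ and $d\mathrel{\theta_i}e$. The tuple $t.m$ has $i$-th component $x_{im_i}$, or $t_i$ if $m_i=0$.

Let $M$ be a set of moves containing the zero move. Let $\Theta$ be a set of tests that contains the trivial test and is closed under joins. This closure costs nothing, since tests can be made one after another using the zero move. In a program of *type* $(M,\Theta)$, every head $t$ is a $\theta$-head with $\theta\in\Theta$, and its body tuples have the form $t.m$ with $m\in M$.

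Say that argument $j$ *follows* argument $i$ if
$$m_i\mathrel{\theta_i}m'_i\ \Longrightarrow\ m_j\mathrel{\theta_j}m'_j\qquad\text{for all }\theta\in\Theta\text{ and }m,m'\in M.$$
This relation is reflexive and transitive.

**Theorem 9.** Emptiness for programs of type $(M,\Theta)$ is decidable iff, of any two arguments, one follows the other. In that case, after reordering the arguments, every such program is over a shrinking layered frame.

Without tests, and with all arguments moving together, this corresponds to the known boundary for synchronous games [12, 13, 8]. For a case with tests, let $r=2$ and let the non-zero moves be $(1,\dots,1)$ and $(2,\dots,2)$. A test is then a set of arguments whose two sons must be equal. Emptiness is decidable exactly when the permitted sets form a chain under inclusion. For equality tests, this locates the boundary of the undecidability found in [15].

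*Proof of decidability.* Order the arguments so that $j$ follows $i$ for $i<j$. Enlarge $\Theta$ to the set of all $(\theta^1_1,\dots,\theta^k_k)$, where $\theta^1\le\dots\le\theta^k$ are increasingly coarse tests in $\Theta$. The order of the arguments remains valid, because $m_i\mathrel{\theta^i_i}m'_i$ implies $m_j\mathrel{\theta^i_j}m'_j$ and hence $m_j\mathrel{\theta^j_j}m'_j$. The new set is closed under joins and under making an initial segment of the components trivial.

Let $U$ consist of all tuples obtained from heads by replacing an initial segment, possibly empty, by new distinct variables. The two closure properties show that $U$ is closed under $lci$. Take the shrinking frame with the rules $t\to t.m$ and the idle rules on $U$.

Comparison with the zero move shows that the non-zero entries of a move form an initial segment. So $t.m\in U$, and $U$ is the set of patterns. Only heads have successors. For $m\ne0$ we have $own(t.m)=\{x_{1m_1}\}$, and this variable does not occur in $t^-$. If it occurs in a successor $t.m'$, then $m_1\mathrel{\theta_1}m_1'$, whence $t.m=t.m'$. This proves 2.2.

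The derived frame arises by the same construction after dropping the first component of all moves and tests. By induction on $k$, the frame is layered.

*Proof of undecidability.* Suppose that neither of the arguments 1 and 2 follows the other. We may ignore all other arguments. Give them one fixed symbol $f$ in all heads; then sufficiently high complete $f$-trees pass every test and permit every move of a given finite derivation. By assumption there are

- $\theta,m,m'$ with $m_1\mathrel{\theta_1}m_1'$ but not $m_2\mathrel{\theta_2}m_2'$;
- $\eta,n,n'$ with $n_2\mathrel{\eta_2}n_2'$ but not $n_1\mathrel{\eta_1}n_1'$.

A *step* is a finite sequence of moves, each preceded by a test, which is trivial unless stated. Programs execute steps by auxiliary predicates. Write $y|_\mu$ for the subterm of $y$ at position $\mu$. We show that one of two situations occurs.

**(A)** There are directions $c,e$ and steps $R_0,R_1$ that, when they succeed, lead from $(y,z)$ to $(y|_c,z)$ and $(y|_c,z|_e)$ respectively.

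**(B)** There are positions $\mu_0,\mu_1,\nu_0,\nu_1$ and four steps $R_{ab}$ that, when they succeed, lead from $(y,z)$ to $(y|_{\mu_a},z|_{\nu_b})$. Moreover, a term $y$ passing its part of all four steps can be built with any prescribed root symbol and any prescribed subterms at $\mu_0,\mu_1$. The same holds for $z$ and $\nu_0,\nu_1$.

Call a move *solo* if exactly one of its two entries is 0.

*Case 1: there are solo moves $(c,0)$ and $(0,e)$.* Then (A) holds, with $R_0$ the first move and $R_1$ their composition.

*Case 2: there is no solo move.* If $m_1=0$, then $m_1'=0$, and so $m_2=m_2'=0$, which is impossible. Hence all entries of $m,m'$ are non-zero, and likewise those of $n,n'$. Let $R_{ab}$ test $\theta$ and make move $m$ or $m'$ according to $b$, then test $\eta$ and make move $n$ or $n'$ according to $a$. This gives the steps for (B), with
$$\mu_0=m_1n_1,\quad\mu_1=m_1n_1',\quad\nu_0=m_2n_2,\quad\nu_1=m_2'n_2.$$

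*Case 3: up to symmetry, there is a solo move $(d,0)$ but none of the form $(0,e)$.* As before, $m_1,m_1'\ne0$. We may assume $m_2\neq0$.

If $m_2'=0$ or $d\mathrel{\theta_1}m_1$, then (A) holds. Under the test $\theta$, use $m$ for $R_1$, and use $m'$ or $(d,0)$ respectively for $R_0$.

Otherwise let $R_{ab}$ first make the move $(d,0)$ if $a=1$. It then tests $\theta$ and makes move $m$ or $m'$ according to $b$. This gives the steps for (B), with
$$\mu_0=m_1,\quad\mu_1=d\,m_1,\quad\nu_0=m_2,\quad\nu_1=m_2'.$$

In both constructions for (B), the positions $\mu_0,\mu_1$ separate in two directions that are inequivalent under the only non-trivial test made at that node. Give all sons in the class of one direction one subterm, and all remaining sons the other. At the other nodes above $\mu_0,\mu_1$, make all sons equal. This builds the required $y$, and $z$ is built in the same way.

In situation (A), take an instance $(v_l,w_l)_l$ of Post's problem with non-empty words. Read $y$ along direction $c$ as a word, and $z$ along direction $e$ as a sequence of indices, both up to an end marker.

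On seeing the index $l$, a predicate $p$ compares the next letters of $y$ with $v_l$. It advances by $R_0$, except after the last letter, when it uses $R_1$. It accepts when both end markers appear between two such comparisons. Define $q$ in the same way with $w_l$.

A pair that satisfies $p\wedge q$ and has a non-empty index sequence yields a solution. Conversely, a solution yields such a pair of trees in which all brothers are equal.

In situation (B), take a deterministic Turing machine. Let $Y_i$ be the word of root symbols of $y|_{\mu_0^i\mu_1^j}$ for $j=0,1,\dots$, up to an end marker. Define $Z_i$ likewise from $z$, $\nu_0$ and $\nu_1$. These words are meant to consist of a start symbol and a configuration padded with blanks.

Predicates can simulate finite automata along $R_{11}$. After $R_{00}^i$ such an automaton reads $Y_i$ and $Z_i$ in parallel. After $R_{00}^iR_{01}$ it reads $Y_{i+1}$, and $Z_i$ without its start symbol. We can therefore define predicates that check the following:

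- *init*: $Y_0$ is an initial configuration on the empty tape;
- *halt*: $Y_i$ is a halting configuration;
- *same*: $Y_i=Z_i$;
- *next*: $Y_{i+1}$ is the successor of $Z_i$ and has the same length.

Writing $p@R$ for a call of $p$ after the step $R$, add
$$goal\leftarrow init\wedge row,\qquad row\leftarrow halt,\qquad row\leftarrow same\wedge next@R_{01}\wedge row@R_{00}.$$
A derivation of $goal$ exhibits a halting computation. Conversely, write a halting computation along the branches $0^i1^j$ of a sufficiently deep complete binary tree. Using (B), turn this tree into $y$ and into $z$ from the leaves upward. Tests are componentwise, so all required steps succeed, and $goal$ holds. ∎

## 6 Derivations as an additional argument

It remains to prove Theorem 3(c). Each new argument will pay for exponentially longer predicate names, in the manner of the nested counters of [12].

We need one observation. Let $\Sigma$ be layered, and let every rule $t\to s$ of a frame $\Sigma_0$ satisfy $t\in E(\Sigma)$ and $s\in succ_\Sigma(t)\cup\{t\}$. Then $\Sigma_0$ is layered. Indeed, its successors and patterns are among those of $\Sigma$, and $\Sigma_0'\subseteq\Sigma'$, so induction on the arity applies.

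A *template* over $\Sigma$ is a clause $a(t)\leftarrow\bigwedge_{j\le n}a_j(s^j)$ over $\Sigma$ with $n\le2$, together with a deterministic finite automaton over $\{0,1\}^3$. Its *shape* is $\sigma=(t;s^1,\dots,s^n)$. For a finite set $S$ of templates, the program $S_N$ consists of all clauses
$$a[w_0](t)\leftarrow\bigwedge_{j\le n}a_j[w_j](s^j)$$
such that the automaton accepts $w_0,w_1,w_2\in\{0,1\}^N$, read in parallel. We ask whether some $a[w]$ is non-empty, for a designated name $a$.

**Lemma 10.** Every shrinking layered frame $\Sigma$ of arity $k$ has a shrinking layered frame $\Sigma^+$ of arity $k+1$ with the following property. From templates $S$ over $\Sigma$ one can compute, in polynomial time, templates $S^+$ over $\Sigma^+$ such that $S^+_N$ and $S_{2^N}$ give the same answer for all $N\geq 1$.

*Proof.* Put $L=2^N$. We encode a derivation in $S_L$ as a term. A clause application is a chain of $L$ unary symbols $e=(e_0,e_1,e_2)$, the columns of $w_0,w_1,w_2$. The chain ends in $c_\sigma(x_1,\dots,x_n)$, where $\sigma$ is the shape and the $x_j$ encode the subderivations.

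Let $y$ be a $k$-tuple of distinct variables. Counters $i<L$ are written with $N$ bits, and names shown without a counter carry 0. Take the following clauses for each template $T$ as above, where $q$ ranges over the states of its automaton and $q_0$ is initial.

1. $a(x,y)\leftarrow run_{T,q_0}[0](x,y)$
2. $run_{T,q}[i](e(x),y)\leftarrow run_{T,q\cdot e}[i+1](x,y)\wedge send_e[i](x,y)$, for $i<L-1$
3. $run_{T,q}[L-1](e(x),y)\leftarrow end_T(x,y)\wedge send_e[L-1](x,y)$, if $q\cdot e$ accepts
4. $end_T(c_\sigma(\vec x),t)\leftarrow\bigwedge_j a_j(x_j,s^j)$
5. $send_e[i](e'(x),y)\leftarrow send_e[i](x,y)$
6. $send_e[i](c_\sigma(\vec x),t)\leftarrow\bigwedge_j check_{e_j}[i](x_j,s^j)$
7. $check_b[i](e(x),y)\leftarrow check_b[i-1](x,y)$, for $i>0$
8. $check_b[0](e(x),y)$, if $e_0=b$

Fixed automata recognize the relations between the counters. So these clauses come from polynomially many templates, independent of $N$.

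Clauses 1–4 check that the top chain has length $L$ and is accepted, that the other arguments match $t$, and that the subderivations are valid. Clauses 5–8 check, bit by bit, that $w_j$ is the word $w_0$ of the $j$-th subderivation. By induction on $x$, the atom $a(x,y)$ holds iff $x$ encodes a derivation of $a[w_0](y)$, with $w_0$ read from the top chain of $x$.

Let $\Sigma^+$ consist of the rules $(e(x),y)\to(x,y)$ and $(c_\sigma(\vec x),t)\to(x_j,s^j)$, for all shapes over $\Sigma$, together with the idle rules for all these heads. It is shrinking. Its patterns have the form $(x,b)$, $(e(x),b)$ or $(c_\sigma(\vec x),b)$, where $b\in E(\Sigma)$ shares no variable with the first component. Distinct successors have distinct variables as first components, so 2.2 holds. The derived frame is layered by the observation above. ∎

*Proof of Theorem 3(c).* Put $\exp_0(N)=N$ and $\exp_{j+1}(N)=2^{\exp_j(N)}$. By [6], every language in $k$-EXPTIME is accepted by an alternating machine in space $\exp_{k-1}(n^{O(1)})$. We may assume binary branching. For a suitable $N=O(\log n)$, its configurations can be written with $L=\exp_k(N)$ bits.

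Acceptance is then described by $S_L$ for four templates of arity 0: one each for accepting, existential and universal configurations, and one for the start configuration. Their automata have size $O(n)$.

Apply Lemma 10 $k$ times. The result is a polynomial set of templates over a fixed shrinking layered frame of arity $k$. Its program for length $N$ has polynomial size and can be written down in polynomial time. ∎

## 7 Outlook

We have not given a terminating test for layeredness of arbitrary frames. Accumulating programs such as *reverse* generate infinitely many patterns and are not covered. It is also left open whether Theorem 3(b) needs the frame to be shrinking.

Theorem 9 treats moves of length at most one and tests within single arguments. Definition 2 also admits longer moves and equalities between different arguments, but for these we have only a sufficient condition.

## 8 Literature

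[1] Verifying quantum circuits with level-synchronized tree automata, P. A. Abdulla, Y.-G. Chen, Y.-F. Chen, L. Holík, O. Lengál, J.-A. Lin, F.-Y. Lo, W.-L. Tsai, arXiv:2410.18540, 2024

[2] Quantified CTL with imperfect information, R. Berthon, B. Maubert, A. Murano, arXiv:1611.03524, 2016

[3] Hierarchical information and the synthesis of distributed strategies, D. Berwanger, A. B. Mathew, M. van den Bogaard, arXiv:1506.03883, 2015

[4] Equality and disequality constraints on direct subterms in tree automata, B. Bogaert, S. Tison, in: Proc. STACS, pp. 161–171, 1992

[5] Eine entscheidbare Klasse n-stelliger Horn-Prädikate, J. Burghardt, arXiv:1404.1947, 2014

[6] Alternation, A. K. Chandra, D. C. Kozen, L. J. Stockmeyer, J. ACM 28, pp. 114–133, 1981

[7] Tree Automata Techniques and Applications, H. Comon, M. Dauchet, R. Gilleron, F. Jacquemard, C. Löding, D. Lugiez, S. Tison, M. Tommasi, 2007

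[8] Uniform distributed synthesis, B. Finkbeiner, S. Schewe, in: Proc. LICS, 2005

[9] Synthesizing distributed systems, O. Kupferman, M. Y. Vardi, in: Proc. LICS, 2001

[10] Tree tuple languages from the logic programming point of view, S. Limet, G. Salzer, J. Automated Reasoning 37(4), pp. 323–349, 2006

[11] Verification of programs with ADTs using shallow Horn clauses, T. Losekoot, T. Genet, T. Jensen, in: Proc. SAS, 2024

[12] Multiple-person alternation, G. L. Peterson, J. H. Reif, in: Proc. FOCS, 1979

[13] Distributed reactive systems are hard to synthesize, A. Pnueli, R. Rosner, in: Proc. FOCS, 1990

[14] Automates avec tests d'égalités entre cousins germains, M. Tommasi, LIFL-IT report, 1991

[15] Predicate logic and tree automata with tests, R. Treinen, in: Proc. FoSSaCS, 2000

[16] Sorted unification using set constraints, T. E. Uribe, in: Proc. CADE-11, LNCS 607, pp. 163–177, 1992
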